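# How Tight Can F-measure Bounds Be? Optimal Inapproximability of Linear Classification

Claude

*Autonomous unpublished manuscript*

## Abstract

The F-measure is commonly optimized by training cost-sensitive linear classifiers. The guarantees of this approach depend on the unknown sub-optimality of those classifiers. In this article, we determine what can be guaranteed in polynomial time, and find a sharp threshold in the dimension $d$. If some linear classifier has F-measure at least $1-d^{-1-\varepsilon}$, one with F-measure $1-o(1)$ can be found efficiently. If we are only promised $1-d^{-1+\varepsilon}$, it is NP-hard to exceed $P^{1-\varepsilon}$, where $P$ is any polynomially small proportion of positives. A constant classifier already scores $P$. The same construction shows that the minimum error of a halfspace is NP-hard to approximate within $d^{1-\varepsilon}$, and within $(1/\gamma)^{1-\varepsilon}$ against halfspaces of margin $\gamma$. Both exponents are optimal, whereas earlier NP-hardness factors were subpolynomial. The reduction is deterministic and does not use the PCP theorem.

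## 1 Introduction

When positive examples are rare, accuracy says little about a classifier, and one usually reports the F-measure, a weighted harmonic mean of precision and recall. Since it is a ratio of error counts, it is optimized indirectly.

Two families of methods are in use. The first thresholds an estimate of the class probability (Koyejo et al., 2014). The second trains classifiers with different misclassification costs and keeps the best one (Parambath et al., 2014). In this second family, Bascol et al. (2019) use each trained model to bound the best attainable F-measure from above. Their bounds contain the sub-optimality $\varepsilon_1$ of the model for the weighted 0/1 error. They set it to zero in their algorithm and leave its estimation open. This raises a basic question: how close to the optimal F-measure can an efficient method get, or certify that it has got?

The answer depends on how well the minimum error of a halfspace can be approximated. A factor linear in $d$ is classical (Kearns and Li, 1993; Amaldi and Kann, 1998). Against halfspaces of margin $\gamma$, the hinge loss gives $O(1/\gamma)$, and Daniely et al. (2014) show that kernel methods with convex losses cannot do much better.

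Lower bounds for arbitrary algorithms have been far weaker. The factor $2^{\log^{1-\varepsilon}d}$ is hard unless NP has quasi-polynomial algorithms (Arora et al., 1997; Amaldi and Kann, 1998). For constant $\delta$, it is NP-hard to distinguish error $\delta$ from error $1/2-\delta$ (Feldman et al., 2009; Guruswami and Raghavendra, 2009). Diakonikolas et al. (2019) obtain the factor $(1/\gamma)^{1/\mathrm{polyloglog}(1/\gamma)}$, and some power of $1/\gamma$ under the Sliding Scale Conjecture. To our knowledge, no polynomial factor was known to be NP-hard.

We close this gap. For every fixed $\varepsilon>0$:

- we prove that it is NP-hard to distinguish datasets on which a linear classifier has precision $1$ and recall at least $1-d^{-1+\varepsilon}$ from datasets on which all linear classifiers have F-measure at most $P^{1-\varepsilon}$;
- we obtain the hardness factors $d^{1-\varepsilon}$ and $(1/\gamma)^{1-\varepsilon}$ for ordinary and cost-sensitive linear classification;
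- we show that $\varepsilon_1$ admits no non-trivial efficient estimate in the worst case, unless $\mathsf P=\mathsf{NP}$;
- we adapt a classical algorithm into a computable F-measure bound that matches these limits.

The core of the proof is a linear system whose nonnegative solutions either describe a satisfying assignment or are widely spread. Several ingredients come from earlier work: consistent local distributions (Sherali and Adams, 1990), gaps created by perfect hashing (Marx, 2013) or dispersers (Umans, 1999), self-composition (Arora et al., 1997), and sums of sampled constraints (Feldman et al., 2009). Decoding a sparse solution into a short list of assignments, without PCPs, was suggested to us by the polynomial hardness of the nearest codeword and closest vector problems (OpenAI, 2026). That argument uses algebra over finite fields, while ours relies on positivity.

Section 2 proves the hardness results. Section 3 interprets them geometrically and gives the matching algorithms. Section 4 compares the two sides, and Section 5 concludes.

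## 2 Theoretical Bounds

### 2.1 Notations

A dataset is a finite multiset of labeled points with rational coordinates in the unit ball of $\mathbb R^d$. Its proportion of positives is $P\in(0,1)$. A linear classifier $h=(w,\theta)$ *accepts* $x$, that is, predicts it positive, if its score $\langle w,x\rangle$ is at least $\theta$. When $\|w\|=1$, a point has *margin* $\gamma$ if it is correctly classified and $|\langle w,x\rangle-\theta|\ge\gamma$.

The error profile $e=(e_1,e_2)$ gives the proportions of false negatives and false positives in the dataset. The true and false positive rates are $\mathrm{TPR}=1-e_1/P$ and $\mathrm{FPR}=e_2/(1-P)$. For a fixed rational $\beta>0$,

$$F(h)=\frac{(1+\beta^2)(P-e_1)}{(1+\beta^2)P-e_1+e_2}=\frac{(1+\beta^2)P\cdot\mathrm{TPR}}{\beta^2P+P\cdot\mathrm{TPR}+(1-P)\,\mathrm{FPR}}.\tag{1}$$

We write $F^\star$ for its maximum over linear classifiers. Cost-sensitive learning with parameter $t\in(0,1]$ minimizes the weighted error $\langle a(t),e\rangle$, where $a(t)=(1+\beta^2-t,\,t)$. The sub-optimality $\varepsilon_1$ of a classifier is its weighted error minus the minimum over linear classifiers.

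### 2.2 Short-list property

Fix $\varepsilon\in(0,1)$ and $c\ge1$, and let $r=\lceil 23/\varepsilon\rceil$. We reduce from a 3-CNF formula $\varphi$ with $n$ variables and at most $n$ clauses, none of them tautological. By adding unused variables, we assume that $n$ is a power of two and exceeds any constant that we need. Set

$$q=n^r,\qquad K=q^{r-2},\qquad B=q^{r+2}.$$

We identify an assignment $z\in\mathbb F_2^n$ with the polynomial $z(X)=\sum_j z_jX^{j-1}$. Let $E$ be an irreducible polynomial of degree $n$ over $\mathbb F_q$. It can be constructed in deterministic polynomial time, as can all the fields used below (Shoup, 1990). For $y\in\mathbb F_q$ and an integer $b\ge2$, define

$$\Gamma_y(z)=\big((z^{b^i}\bmod E)(y)\big)_{i=0,\dots,r-1}\in\mathbb F_q^r .$$

**Proposition 1.** *[Theorem 3.3 from Guruswami et al. (2009)] For every set $S$ of at most $b^r$ polynomials of degree less than $n$ over $\mathbb F_q$,*

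$$\big|\{(y,\Gamma_y(z)):y\in\mathbb F_q,\ z\in S\}\big|\ \ge\ \big(q-(n-1)(b-1)r\big)\,|S|.$$

We take $b=n^{r-2}$. Then $b^r=K$, and the factor on the right is at least $q(1-r/n)\ge 3q/4$. As $b$ is a power of two, each $\Gamma_y$ is additive, an observation due to Cheraghchi (2010).

**Lemma 1.** *Let $T\subseteq\mathbb F_q\times\mathbb F_q^r$ with $|T|<K$. Fewer than $K$ assignments $z$ satisfy $(y,\Gamma_y(z))\in T$ for at least half of the values $y$.*

*Proof.* A set of $K$ such assignments would generate at most $|T|+Kq/2<3Kq/4$ pairs, contradicting Proposition 1. ∎

We also use a tail bound for limited independence.

**Proposition 2.** *[from Bellare and Rompel (1994)] Let $\ell\ge4$ be even, and let $X$ be a sum of $\ell$-wise independent $\{0,1\}$-valued variables with $\mathbb EX\ge\ell$. Then $\Pr(X=0)\le 8\,(2\ell/\mathbb EX)^{\ell/2}$.*

### 2.3 Hardness of linear classification

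**Step 1: a linear system for distributions over assignments**

A *block* is a dyadic interval $I\subseteq\{1,\dots,n\}$. If $|I|\ge2$, its halves are $I_0$ and $I_1$. Let $Z_I$ be the set of assignments that vanish outside $I$, and let $z_I\in Z_I$ agree with $z$ on $I$. Thus $z_I=z_{I_0}+z_{I_1}$.

We use two families of additive maps on $\mathbb F_2^n$.

- The *fingerprints* are the evaluations $z\mapsto z(\omega)$, for $\omega\in\mathbb F_{q^{2r}}$. Two distinct assignments agree on fewer than $n$ fingerprints.
- The *probes* are the maps $\Gamma_y$ and, for each clause $C$, the restriction $g_C$ to the variables of $C$.

A *view* is a pair $\psi=(f,g)$ of a fingerprint and a probe. It is an additive map with at most $q^{3r}$ values.

We encode an assignment $z$ as a $0/1$ vector $\chi(z)$ with four kinds of coordinates.

- The *mass* equals $1$.
- For each view $\psi$ and each block $I$ with $|I|\ge2$, there is a *table* indexed by $\psi(Z_{I_0})\times\psi(Z_{I_1})$. It has a single $1$, at $(\psi(z_{I_0}),\psi(z_{I_1}))$.
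- For each block $I$ with $|I|\ge2$, each $y\in\mathbb F_q$ and each $u\in\mathbb F_q^r$, the *output* $(I,y,u)$ indicates whether $\Gamma_y(z_I)=u$. We add dummy outputs, equal to $0$, so that there are exactly $B$ outputs.
- For each clause $C$, an *alarm* indicates whether $z$ falsifies $C$.

At most $nq\le q^2$ outputs of $\chi(z)$ are nonzero. The tables have at most $q^{2r}(q+n)\,n\,q^{6r}\le q^{8r+2}$ entries in total.

Let $V$ be the space of real vectors with these coordinates that satisfy the following homogeneous linear equations.

**(V1)** The entries of each table sum to the mass.

**(V2)** If $|I_i|\ge2$, the marginal of the table $(\psi,I)$ on the factor $\psi(Z_{I_i})$ equals the image of the table $(\psi,I_i)$ under $(u_0,u_1)\mapsto u_0+u_1$.

**(V3)** The joint marginal of the table $((f,g),I)$ on its two $f$-components does not depend on $g$.

**(V4)** For every $f$, the output $(I,y,u)$ equals the total weight, in the table $((f,\Gamma_y),I)$, of the entries whose two $\Gamma_y$-components sum to $u$. Dummy outputs are $0$.

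**(V5)** For every $f$, the alarm of $C$ equals the total weight, in the table $((f,g_C),\{1,\dots,n\})$, of the entries whose two $g_C$-components sum to the value that falsifies $C$.

By additivity, $\chi(z)\in V$ for every $z$.

**Step 2: without a satisfying assignment, the outputs are spread**

If few outputs are large, Lemma 1 gives a short list of candidates for each block. One fingerprint separates the candidates within every list. This fingerprint forces all probes to describe almost the same distribution, which must then satisfy all clauses at once.

**Lemma 2.** *Suppose that $\varphi$ is unsatisfiable. Let $x\in V$ have mass $1$, all coordinates at least $-q^{-8r}$, and all alarms at most $q^{-8r}$. Then at least $K=q^{-4}B$ outputs of $x$ are at least $1/B$.*

*Proof.* We first remove negative entries. The average $\bar\chi$ of $\chi(z)$ over all $z$ has uniform tables, so its table entries are at least $q^{-6r}$. Hence

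$$x'=\frac{x+q^{-2r}\bar\chi}{1+q^{-2r}}\in V$$

has mass $1$, nonnegative tables, and alarms at most $q^{-8r}+q^{-2r}\le1/(2n)$. Call an output *large* if its value in $x'$ is at least $q^{-r-1}$. Its value in $x$ is then at least $q^{-r-1}-q^{-2r}\ge1/B$. We assume that fewer than $K$ outputs are large and derive a contradiction.

*Lists.* For $|I|\ge2$, let $T_I$ be the set of pairs $(y,u)$ such that the output $(I,y,u)$ is large. Let $S_I$ be the set of $z\in Z_I$ with $(y,\Gamma_y(z))\in T_I$ for at least half of the $y$. By Lemma 1, $|S_I|<K$. For singletons, put $S_I=Z_I$.

There are fewer than $2n$ blocks, so at most $nK^2$ pairs of distinct assignments lie in a common list. Since $n^2K^2<q^{2r}$, some fingerprint $f$ is injective on every $S_I$. Fix such an $f$, and choose maps $D_I:\mathbb F_{q^{2r}}\to Z_I$ with $D_I(f(z))=z$ for $z\in S_I$.

*One distribution per probe.* For a probe $g$, let $\psi=(f,g)$. We draw an assignment from the top down. First draw a pair from the table of the whole interval; this prescribes a value of $\psi$ for each half. For a non-singleton half, draw a pair from its own table, conditioned on having the prescribed sum, and continue. For a singleton, choose a bit with the prescribed image.

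Let $\pi_g$ be the law of the resulting $z$. By (V1), (V2) and additivity, the procedure is well defined, and for every non-singleton block $I$ the pair $(\psi(z_{I_0}),\psi(z_{I_1}))$ is distributed according to the table $(\psi,I)$ of $x'$.

*These distributions nearly coincide.* Put $\delta_I=\max_g\pi_g(z_I\notin S_I)$, which is $0$ for singletons. For $|I|\ge2$, let $\sigma_I$ be the law under $\pi_g$ of

$$D_{I_0}(f(z_{I_0}))+D_{I_1}(f(z_{I_1})).$$

By (V3), $\sigma_I$ does not depend on $g$. The displayed assignment equals $z_I$ whenever both halves lie in their lists. Therefore, for every probe $g$ and every $A\subseteq Z_I$,

$$|\pi_g(z_I\in A)-\sigma_I(A)|\le\delta_{I_0}+\delta_{I_1}.\tag{2}$$

By (V4), for every $y$,

$$\pi_{\Gamma_y}\big((y,\Gamma_y(z_I))\notin T_I\big)\le q^r\cdot q^{-r-1}=1/q .$$

We transfer this inequality to $\sigma_I$ with (2) and average over $y$. An assignment outside $S_I$ misses $T_I$ for more than half of the $y$, so

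$$\sigma_I(Z_I\setminus S_I)\le 2\,(1/q+\delta_{I_0}+\delta_{I_1}).$$

A second use of (2) gives $\delta_I\le 2/q+3(\delta_{I_0}+\delta_{I_1})$. Since $2+6j^3\le(2j)^3$ for $j\ge1$, induction yields $\delta_I\le|I|^3/q$.

*Conclusion.* Take $I=\{1,\dots,n\}$. By (V5) and (2) with $g=g_C$, an assignment drawn from $\sigma_I$ falsifies $C$ with probability at most $1/(2n)+n^3/q<1/n$. There are at most $n$ clauses, so some assignment satisfies all of them. This is a contradiction. ∎

**Step 3: construction of the dataset**

Lemma 2 separates $q^2$ nonzero outputs from $q^{-4}B$, but the tables are much larger than $B$. Composing the system with itself makes their size negligible.

Consider the complete tree of depth $r$ in which the children of a node are indexed by the $B$ outputs. It has $L=B^r$ leaves. Each internal node $v$ carries a vector $x^v\in V$, and $w$ denotes the concatenation of these vectors. The *value* $w(v)$ of the root is its mass. The value of any other node is the corresponding output of its parent. Let $W$ be the subspace in which the mass of every internal node equals its value.

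Set

$$k=q^{6r},\qquad \tau=\frac1{4q^{8r}L},\qquad d=q^{15r}L=q^{r^2+17r}.$$

Our choice of $r$ gives $q^{23r}\le d^{\varepsilon}$ and $k\le L$. The vector $w$ has fewer than $d$ coordinates, and we pad it with zeros so that $W\subseteq\mathbb R^d$.

For a coordinate $j$, let $p_j$ be the orthogonal projection of the $j$-th basis vector on $W$. It is rational and computable in polynomial time. Moreover $\|p_j\|\le1$, and $\langle w,p_j\rangle=w_j$ for $w\in W$. For a node $v$, we write $p_v$ for the vector associated with the coordinate that holds its value.

*Negative examples.* The *guards* of an internal node $v$ are the origin, the points $-p_j$ for all coordinates $j$ of $x^v$, and the points $p_j$ for its alarms. All internal nodes have the same number of guards, at most $q^{9r}$. We label the guards negative and repeat those of depth $i$ exactly $B^{r-1-i}$ times. A uniform negative example is thus obtained by choosing uniformly a depth in $\{0,\dots,r-1\}$, a node of that depth, and one of its guards.

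*Positive examples.* Fix an even constant $\ell\ge4c(r+17)$. Identify the leaves with $\mathbb F_L$, and fix $k$ distinct elements of this field. For each polynomial of degree less than $\ell$ over $\mathbb F_L$, let $\lambda_1,\dots,\lambda_k$ be its values at these elements. We include the positive example

$$2\tau\,p_{\mathrm{root}}-\frac1{2k}\sum_{i=1}^kp_{\lambda_i}.\tag{3}$$

For a uniform positive example, the leaves $\lambda_i$ are uniform and $\ell$-wise independent.

All points lie in the unit ball, and the construction takes time polynomial in $n$.

**Step 4: the satisfiable case**

Let $z$ satisfy $\varphi$. Give the root value $1$ and set $x^v=w(v)\chi(z)$ recursively. This defines a $0/1$ vector $w\in W$ whose alarms all vanish. At most $q^{2i}$ nodes of depth $i$ have value $1$. Hence $\|w\|^2\le q^{2r}q^{9r}$, and $\|w\|\le q^{6r}$.

Every negative example has score at most $0$. A positive example has score $2\tau$ unless one of its leaves has value $1$. This happens for a fraction at most

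$$k\,q^{2r}/L=q^{23r}/d\le d^{-1+\varepsilon}$$

of the positives. Take $\theta=\tau$ and divide $(w,\theta)$ by $\|w\|$. All remaining examples then have margin at least $\tau/q^{6r}\ge1/d$.

**Step 5: the unsatisfiable case**

Let $(w,\theta)$ be any linear classifier. Since the data lie in $W$, we may assume that $w\in W$. Call an internal node *faulty* if one of its guards is accepted. At each depth, the fraction of faulty nodes is at most

$$\zeta=r\,q^{9r}\,\mathrm{FPR}.$$

We claim that

$$\mathrm{TPR}\le k\zeta+d^{-c}.\tag{4}$$

If $\zeta\ge q^{-5r}$, then $k\zeta\ge1$ and there is nothing to prove. Assume that $\zeta<q^{-5r}$. The root is then not faulty, so the origin is rejected and $\theta>0$. At every non-faulty node, all coordinates exceed $-\theta$ and all alarms are below $\theta$.

Call a positive example *safe* if none of its leaves has a faulty parent. The fraction of unsafe positives is at most $k\zeta$, so (4) holds if no safe positive is accepted. Suppose that one is. By (3),

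$$2\tau\,w(\mathrm{root})\ \ge\ \theta+\frac1{2k}\sum_i w(\lambda_i)\ \ge\ \frac\theta2 .$$

We may therefore rescale the classifier so that $w(\mathrm{root})=1$, and then $\theta\le4\tau=q^{-8r}/L$.

Call a node of depth $i$ *heavy* if its value is at least $B^{-i}$, and let $\rho_i$ be the fraction of heavy nodes at that depth. If an internal node $v$ is heavy and not faulty, then $w(v)\ge1/L$, so Lemma 2 applies to $x^v/w(v)$. At least a fraction $q^{-4}$ of its children are therefore heavy. It follows that

$$\rho_0=1,\qquad\rho_{i+1}\ge q^{-4}(\rho_i-\zeta).$$

For $i<r$, the inequality $\rho_i\ge q^{-5i}$ implies $\zeta\le\rho_i/2$, and hence $\rho_{i+1}\ge q^{-5(i+1)}$. Thus $\rho_r\ge q^{-5r}$.

A safe positive with a heavy leaf is rejected, because its score is at most

$$2\tau-\frac1{2kL}+\frac\theta2\ \le\ \frac\theta2\ <\ \theta.$$

The expected number of heavy leaves in a positive example is $k\rho_r\ge q^r$. By Proposition 2, the fraction of positives with no heavy leaf is at most

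$$8(2\ell/q^r)^{\ell/2}\le q^{-r\ell/4}\le d^{-c}.$$

This proves (4). Finally, $k\zeta=rq^{15r}\,\mathrm{FPR}\le d^\varepsilon\,\mathrm{FPR}$.

Together, the five steps prove our main result.

**Theorem 1.** *For every $\varepsilon\in(0,1)$ and $c\ge1$, there is a deterministic polynomial-time map from 3-CNF formulas to datasets in the unit ball of $\mathbb R^d$, with $d$ larger than any prescribed constant, such that:*

*(i) if the formula is satisfiable, some linear classifier has margin $1/d$ on all negative examples and on all but a fraction $d^{-1+\varepsilon}$ of the positive examples;*

*(ii) if it is unsatisfiable, every linear classifier satisfies $\mathrm{TPR}\le d^{\varepsilon}\,\mathrm{FPR}+d^{-c}$.*

### 2.4 Consequences for the optimal F-measure

Repeating all examples of one class changes neither (i) nor (ii), so we are free to choose the imbalance. In the following statements, $\varepsilon\in(0,1)$ is arbitrary and fixed.

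**Corollary 1.** *Fix a rational $\alpha>0$. On datasets with $P=1/\lceil d^\alpha\rceil$, it is NP-hard to distinguish*

$$F^\star\ge1-d^{-1+\varepsilon}\qquad\text{from}\qquad F^\star\le P^{1-\varepsilon}.$$

*Proof.* Apply Theorem 1 with $\varepsilon'=\min(\varepsilon,\alpha\varepsilon/2)$ and $c=\alpha+1$. In case (i), $e_2=0$, so (1) gives $1-F\le e_1/P\le d^{-1+\varepsilon}$. In case (ii), (1) gives

$$F\le(1+\beta^2)\Big(\frac{d^{\varepsilon'}P}{1-P}+\frac{d^{-c}}{\beta^2}\Big)=O\big(Pd^{\alpha\varepsilon/2}\big),$$

which is at most $P^{1-\varepsilon}$ for large $d$. ∎

**Corollary 2.** *For any fixed positive costs, including equal costs, the minimum weighted error of a linear classifier is NP-hard to approximate within $d^{1-\varepsilon}$, even when $P=1/2$. This remains true if the competing classifier is charged for every point on which it lacks margin $\gamma=1/d$. In particular, the factor $(1/\gamma)^{1-\varepsilon}$ is NP-hard.*

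*Proof.* Apply Theorem 1 with $\varepsilon'=\varepsilon/3$ and $c=1$. In case (i), the weighted margin error is $O(d^{-1+\varepsilon'})$. In case (ii), $(1-\mathrm{TPR})+d^{\varepsilon'}\mathrm{FPR}\ge1/2$, so every weighted error is $\Omega(d^{-\varepsilon'})$. The ratio exceeds $d^{1-\varepsilon}$ for large $d$. ∎

Writing the labels as $y_i=\pm1$ and the examples as constraints $y_i(\langle w,x_i\rangle-\theta)\ge1$ gives the same factor for minimizing the number of violated inequalities in a real linear system.

**Corollary 3.** *Fix $t\in(0,1]$, and let $A=(1+\beta^2-t)P$ be the weighted error of the classifier that rejects everything. Estimating the sub-optimality $\varepsilon_1$ of a given classifier within $A/2$ is trivial. Estimating it within $(1-\varepsilon)A/2$ is NP-hard.*

*Proof.* The task is equivalent to estimating the minimum weighted error, which lies in $[0,A]$. Consider the datasets of Corollary 1. In case (i), the minimum is at most $d^{-1+\varepsilon}A$. In case (ii), we have $t(1-P)\ge Ad^{\varepsilon'}$ for large $d$, so

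$$\langle a(t),e\rangle\ge A\,(1-\mathrm{TPR}+d^{\varepsilon'}\mathrm{FPR})\ge A(1-d^{-c}).$$

An estimate within $(1-\varepsilon)A/2$ separates the two cases. ∎

## 3 Geometric Interpretation, Matching Algorithms

### 3.1 Regions that cannot be certified

In the $(\mathrm{FPR},\mathrm{TPR})$ plane, case (i) of Theorem 1 places a linear classifier on the vertical axis, within $d^{-1+\varepsilon}$ of the perfect corner $(0,1)$. In case (ii), the whole triangle above the line $\mathrm{TPR}=d^\varepsilon\,\mathrm{FPR}+d^{-c}$ is unreachable. On the imbalanced datasets of Corollary 1, the corresponding triangle contains every point whose F-measure exceeds $P^{1-\varepsilon}$.

Now consider any valid upper bound on $F^\star$ that is computable in polynomial time, for instance from polynomially many weighted SVMs. Unless $\mathsf P=\mathsf{NP}$, it is at least $1-d^{-1+\varepsilon}$ on infinitely many datasets for which $F^\star\le P^{1-\varepsilon}$. Otherwise it would decide satisfiability.

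### 3.2 Algorithms that match the bounds

The approximation arguments in this subsection are classical, and we only translate them to the F-measure. A single choice of costs suffices. Let $R(h)=\langle a(1),e\rangle=\beta^2e_1+e_2$. The denominator in (1) equals $(1+\beta^2)(P-e_1)+R(h)$ and is at least $\beta^2P$. Hence

$$1-\frac{R(h)}{\beta^2P}\ \le\ F(h)\ \le\ \frac{(1+\beta^2)P}{(1+\beta^2)P+R(h)}.\tag{5}$$

The following procedure is a weighted form of the Helly-type argument of Amaldi and Kann (1998).

```
Input: a dataset of m examples.
Give weight β²/m to each positive and 1/m to each negative. Set Y = 0.
while the examples of nonzero weight are not linearly separable
    find a non-separable subset of at most d+2 of them
    let s be the smallest weight in this subset
    subtract s from each weight in the subset, and add s to Y
Return a separator h of the examples of nonzero weight,
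       and U = (1+β²)P / ((1+β²)P + Y).
```

**Proposition 3.** *The procedure runs in polynomial time, and its output satisfies*

$$1-(d+2)(1+\beta^{-2})\Big(\frac1U-1\Big)\ \le\ F(h)\ \le\ F^\star\ \le\ U .$$

*Proof.* Non-separability means that the convex hulls of the two classes meet. This is a system of $d+2$ equations in nonnegative variables, and a basic solution gives the required subset. Each iteration brings a weight to zero, so there are at most $m$ iterations.

Every linear classifier errs on some point of each selected subset. The amounts subtracted from a point sum to at most its initial weight, so every linear classifier has $R\ge Y$. The returned classifier errs only on points whose weight was exhausted, so $R(h)\le(d+2)Y$. We conclude with (5). ∎

For margins $\gamma\le1$, let $R_\gamma^\star$ be the minimum of $R$ when every point that lacks margin $\gamma$ counts as an error. The cost-sensitive SVM minimizes the weighted sum of the losses $\max(0,\,1-y_i(\langle w,x_i\rangle-\theta)/\gamma)$ over $\|w\|\le1$ and $|\theta|\le2$. This loss is at least $1$ on errors, vanishes on points of margin $\gamma$, and never exceeds $1+3/\gamma$. The SVM therefore achieves $R(h)\le(1+3/\gamma)R^\star_\gamma$, and the same argument applies to any costs.

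## 4 Tightness of the Bounds

Table 1 compares the two sides. In particular, unless $\mathsf P=\mathsf{NP}$, no polynomial-time method that returns a linear classifier improves the worst-case exponent of the SVM.

Table 1: Approximation factors for the weighted error of linear classifiers.

| Competitor | Achievable | Earlier hardness | Corollary 2 |
|---|---|---|---|
| All halfspaces | $d+2$ | $d^{o(1)}$ | $d^{1-\varepsilon}$ |
| Margin $\gamma$ | $O(1/\gamma)$ | $(1/\gamma)^{o(1)}$ | $(1/\gamma)^{1-\varepsilon}$ |

For the F-measure, suppose that $F^\star\ge1-d^{-1-\varepsilon}$. Since $U\ge F^\star$, Proposition 3 returns a classifier with $F(h)\ge1-O(d^{-\varepsilon})$. If we are only promised $F^\star\ge1-d^{-1+\varepsilon}$, Corollary 1 shows that exceeding $P^{1-\varepsilon}$ is NP-hard, although accepting every point already gives $F\ge P$. The transition from an almost perfect guarantee to an almost trivial one thus occurs at $1-F^\star=d^{-1\pm o(1)}$.

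## 5 Conclusion

We have determined, up to a factor $d^{\varepsilon}$, how well the error of linear classifiers can be approximated in polynomial time. We have also located the threshold beyond which their optimal F-measure can be neither approached nor certified efficiently. Estimating $\varepsilon_1$ therefore requires assumptions on the data. Such assumptions do help: under log-concave marginals, for example, a constant approximation factor for the error is achievable (Zheng, 2026).

Our results are worst-case statements about algorithms that return a linear classifier, and they leave non-linear outputs open. On balanced data, they separate error $d^{-1+\varepsilon}$ from error $d^{-\varepsilon}$. We do not know whether the latter can be raised to $1/2-o(1)$.
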